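# What the decay curve tells us about the variance of transmitted power in ergodic structures invariant under time reversal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much the mean energy decay curve of an ergodic structure says about the variance of its transmitted power. We work with the known σ-model integrals for the Gaussian orthogonal ensemble, with uniform damping, finitely many localized dampers of arbitrary strengths, and negligibly coupled source and receiver. The exact decay curve on any interval before the Heisenberg time, known up to a gain factor, is shown to determine all the damping parameters of these integrals, and hence the variance. We then evaluate the naive modal formula for the mean square power on the true decay curve. If there is uniform damping or there are at least seven dampers, this formula never overestimates, and the true value is less than 5/4 of it. The formula is exact only when there are no dampers. Its error thus has the wrong sign to explain the overestimates reported in ultrasonic experiments.

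## I. Introduction

The power $T$ transmitted between two points of a reverberant body fluctuates strongly, and predicting its variance is an old problem of acoustics [1]. A practical route goes through the decay curve $E$, the mean square response to a pulse. One regards the modes as real and Gaussian, gives them independent widths, and reads the width distribution from $E$. This is the "naive" theory. Lobkis, Weaver and Rozhkov [2] applied it to an ultrasonic billiard and obtained relative variances 20–30% above the measured ones.

Rozhkov, Fyodorov and Weaver [3] dispensed with the naive assumptions. They expressed the first two moments of $T$ for the Gaussian orthogonal ensemble (GOE) as threefold integrals, following their work on the unitary case [4]. On the evidence of several numerical examples, they proposed the naive assumptions as a source of the overestimate. They also noted an obstacle to testing this: the damping parameters were not known independently.

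A good deal is known once those parameters are given. The decay law and its departure from an exponential were studied in Refs. [5–7], and the exact curve was fitted to ultrasonic data in Ref. [8]. Moments and full distributions of cross sections have been computed [9], as has their behavior at strong overlap [10]; see Ref. [11] for a review. We know of no result saying whether the decay curve determines the variance, nor of a bound on the sign or size of the naive error that holds for arbitrary couplings.

Here we answer both questions. First, the decay curve determines the uniform damping, the number of dampers and their coupling constants. Second, let $\mathcal N[E]$ be the naive prediction for the mean square power, computed from the true decay curve. If there is uniform damping or there are at least seven dampers, then
$$\mathcal N[E]\le\overline{T^2}<\tfrac54\,\mathcal N[E],\tag{1}$$
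with equality only for purely uniform damping.

Our statements concern the integrals of Ref. [3]. We take over their supersymmetric derivation from the matrix model, and prove everything that follows them.

In Section II we rewrite the integrals as averages over two independent random variables and show that $\ln E$ is convex. In Section III we recover the dampers. In Section IV we prove Eq. (1) and compare it with the numerical evidence of Ref. [3]. Section V contains our conclusions, and the Appendix collects elementary estimates.

## II. Decay curve and moments of the transmitted power

### A. The system

Let $G=(\omega+i\varepsilon-H+i\Gamma)^{-1}$, where $H$ is a large $N\times N$ GOE matrix with mean level density $N\nu$, and $\Gamma\ge0$ is diagonal of rank $M$. The power is $T=|G_{jk}|^2$ for two distinct undamped sites, and we measure it in units of $2(\pi\nu)^2$. The losses enter through $\epsilon=2\pi\nu N\varepsilon\ge0$ and through one coupling constant $g_i\in[1,\infty)$ for each damper. We write
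$$a_i=g_i+1\ge2,\qquad \sigma=\epsilon+\sum_{i=1}^M a_i^{-1}.$$

Efetov's variables [12] range over $-1<\lambda<1$ and $\lambda_1,\lambda_2>1$. Put
$$x_0=\lambda,\qquad x_{1,2}=\lambda_1\lambda_2\pm\delta,\qquad \delta=\sqrt{(\lambda_1^2-1)(\lambda_2^2-1)},$$
and for a function of one variable let $\operatorname{str}f=\frac12f(x_1)+\frac12f(x_2)-f(x_0)$. Define
$$s=\operatorname{str}x,\qquad q=\operatorname{str}x^2,\qquad \Pi=e^{-\epsilon s}\prod_i\frac{g_i+x_0}{\sqrt{(g_i+x_1)(g_i+x_2)}},$$
$$d\mu=\frac{(1-\lambda^2)\,d\lambda\,d\lambda_1d\lambda_2}{(x_1-x_0)^2(x_2-x_0)^2}.\tag{2}$$
The preexponential factors of Ref. [3] are $F_1=q$ and $F_2=2(q+s^2)^2$, so its result reads
$$\overline T=\frac12\int q\,\Pi\,d\mu,\qquad \overline{T^2}=\frac12\int(q+s^2)^2\,\Pi\,d\mu.\tag{3}$$
The variable $s$ is time, in units in which the Heisenberg time is 2. The decay curve [3,8] is the first integral resolved in $s$:
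$$\int_0^\infty f(s)E(s)\,ds=\frac12\int f(s)\,q\,\Pi\,d\mu\quad\text{for all test functions }f.\tag{4}$$

At fixed $s$ we have $x_{1,2}=x_0+s\pm\delta$, with $0\le\delta<s$ and $x_1\le1+2s$. Moreover,
$$q=s^2+2sx_0+\delta^2,\qquad \Pi=e^{-\epsilon s}\prod_i\Big[1+\frac{2s}{g_i+x_0}+\frac{s^2-\delta^2}{(g_i+x_0)^2}\Big]^{-1/2}.\tag{5}$$
Both are nondecreasing in $x_0$ and in $\delta$. In particular,
$$q\le2s+2s^2,\qquad e^{-\epsilon s}\prod_i\frac{g_i+x_0}{g_i+x_0+s}\le\Pi\le e^{-\epsilon s}\prod_i\Big(1+\frac{2s}{a_i}\Big)^{-1/2}.\tag{6}$$

### B. The naive formula

We need the GOE two-level form factor,
$$b(s)=\begin{cases}1-s+\frac s2\ln(1+s),&s\le2,\\[2pt] \sum_{k\ge1}s^{-2k}/(2k+1),&s\ge2,\end{cases}\qquad B(s)=\int_s^\infty b.$$
Here $B(0)=1$, and we check in the Appendix that
$$B(s)\ge e^{-s},\qquad b(s)\le\frac1{1+s}.\tag{7}$$

The naive theory [2] writes the response as $\sum_nu_nv_nf_n$, with $f_n=(\omega-\omega_n+i\gamma_n/2)^{-1}$. The $\omega_n$ are GOE levels, of density $1/\pi$ in our units. The $u_n,v_n$ are standard real Gaussians, the widths $\gamma_n$ are identically distributed, and all these are independent of each other and of the levels. The decay curve is $E(s)=\overline{e^{-\gamma s}}$, and $T$ is half the squared modulus of the response. With $S(s)=\int_s^\infty E$ one finds $\overline T=S(0)$ and
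$$4\overline{T^2}=9\,\overline{\sum_n|f_n|^4}+\overline{\sum_{n\ne m}\big(2|f_n|^2|f_m|^2+f_n^2f_m^{*2}\big)}.$$
The first term equals $18\int s^2E$. For the second we use
$$\overline{\sum_{n\ne m}F(\omega_n)F^*(\omega_m)}=\frac1{\pi^2}\Big[|\hat F(0)|^2-\frac12\int_{\mathbb R}b(|s|)\,|\hat F(s)|^2ds\Big].$$
After averaging over the width, $|\hat F|=2\pi S(|s|/2)$ for $F=|f|^2$. For $F=f^2$, $|\hat F|$ equals $2\pi|s|E(|s|/2)$ on one half-line and vanishes on the other. The naive mean square is therefore
$$\mathcal N[E]=\frac92\int_0^\infty s^2E\,ds+2S(0)^2-\int_0^\infty b(s)\Big[2S(s/2)^2+\frac{s^2}2E(s/2)^2\Big]ds.\tag{8}$$

This expression involves only the decay curve, so it can be evaluated on the true curve (4) without fitting. Since $S(0)^2-S(s/2)^2$ is the integral of $E(x)E(y)$ over $\min(x,y)<s/2$, it can also be written as
$$\mathcal N[E]=\int_0^\infty\frac{s^2}2\big[9E(s)-b(s)E(s/2)^2\big]ds+4\iint_{0<x<y}B(2x)E(x)E(y)\,dx\,dy.\tag{9}$$

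### C. Separating the variables

On $\Omega=\{-1<x_0<1<x_2<x_1\}$ the measure (2) becomes
$$d\mu=\frac{(1-x_0^2)(x_1-x_2)\,dx_0\,dx_1\,dx_2}{2(x_1-x_0)^2(x_2-x_0)^2\sqrt{(x_1^2-1)(x_2^2-1)}}.\tag{10}$$
Up to an affine change of variables, this is the measure of Ref. [13]. In terms of $y_j=(x_j-1)/(x_j+1)$ it is scale invariant:
$$d\mu=\frac{|y_0|(y_1-y_2)\,dy_0\,dy_1\,dy_2}{2(y_1-y_0)^2(y_2-y_0)^2\sqrt{y_1y_2}}.$$
Set $y_0=-r$ and $y_{1,2}=r\tan^2\theta_{1,2}$, where $0<\theta_2<\theta_1<\pi/2$ and $0<r<\cot^2\theta_1$. Then
$$d\mu=2(\cos^2\theta_2-\cos^2\theta_1)\,d\theta_1\,d\theta_2\,dr/r.$$
The trigonometric factor is the Jacobian of the pair $(\cos\theta_1\cos\theta_2,\ \sin\theta_1\sin\theta_2)$. This pair covers, once, the triangle of positive pairs with sum below one. Hence
$$c=\cos\theta_1\cos\theta_2,\qquad u=\frac{\sin\theta_1\sin\theta_2}{1-c}$$
range over the unit square, and $d\mu=2(1-c)\,dc\,du\,dr/r$.

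Since $r\partial_rx_j=(x_j^2-1)/2$, we have $r\partial_rs=q/2>0$, and $s$ runs from $0$ to $\infty$ as $r$ increases. Thus $(s,c,u)$ are global smooth coordinates on $\Omega$, in which
$$\tfrac12q\,d\mu=ds\cdot2(1-c)\,dc\cdot du,\qquad \partial_s=q^{-1}\sum_j(x_j^2-1)\,\partial_{x_j}.\tag{11}$$
Let $\langle\cdot\rangle$ denote the average at fixed $s$ over the independent variables $c$ and $u$, with densities $2(1-c)$ and $1$. Then
$$E(s)=\langle\Pi\rangle,\qquad\overline T=\int_0^\infty E\,ds,\qquad\overline{T^2}=\int_0^\infty\langle h\Pi\rangle\,ds,\qquad h=\frac{(q+s^2)^2}q.\tag{12}$$

We claim that, at fixed $s$, both $x_0$ and $\delta$ decrease with $c$ and with $u$. Regard $c$ and $u$ as functions of $(x_0,\delta)$. First,
$$c^2=\frac{(1-x_0)^2(x_1+1)(x_2+1)}{4(s^2-\delta^2)}=\frac{(1-x_0)^2}4\,\frac{(1+x_0+s)^2-\delta^2}{s^2-\delta^2}.$$
This gives $\partial_\delta c>0$. It gives $\partial_{x_0}c<0$, because $2/(1-x_0)>1>\sum_{j=1,2}(x_j+1)^{-1}$. It also gives
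$$1-x_0\le sc.\tag{13}$$

Next put $\tanh A_j=\cos\theta_j$, so that $A_2>A_1$ and $u=1/\cosh(A_2-A_1)$. We have
$$\sinh^2A_j=\frac{(1-x_0)(x_j+1)}{(1+x_0)(x_j-1)},\qquad-\partial_{x_0}A_j=\tanh A_j\Big[\frac1{1-x_0^2}+\frac1{x_j^2-1}\Big].$$
The first formula shows that $A_2-A_1$ increases with $\delta$. The second expression is larger for $j=2$ than for $j=1$. Hence $\partial_\delta u<0<\partial_{x_0}u$.

The Jacobian matrix of $(x_0,\delta)\mapsto(c,u)$ thus has negative diagonal and positive off-diagonal entries. All four entries of its inverse then share one sign, which is constant on the square. By Eq. (13), $x_0$ tends to its supremum 1 as $c\to0$, so that sign is negative. This proves the claim.

Harris's inequality [14] states that two functions of independent variables, both nonincreasing in every variable, have nonnegative covariance. With Eq. (5) it yields
$$\langle f(q)\,\Pi\rangle\ge\langle f(q)\rangle\,E(s)\qquad\text{for nondecreasing }f,\tag{14}$$
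and the opposite inequality for nonincreasing $f$.

### D. Curvature of the decay curve

For a function $\chi$ of one variable put
$$[\chi]=q^{-1}\operatorname{str}\big((x^2-1)\chi\big),\qquad V_\chi=\sum_j(x_j^2-1)\chi(x_j)\,\partial_{x_j}.$$
Since $q=\operatorname{str}(x^2-1)$, the quantity $[\chi]$ is an average of the three values $\chi(x_j)$ with positive weights. Let $\rho_i(x)=1/(g_i+x)$ and $\psi=\epsilon+\sum_i\rho_i$. Then $V_\chi s=q[\chi]$ and $V_\chi\Pi=-q[\chi\psi]\Pi$. The products $\Pi\psi(x_j)$ are smooth on $\overline\Omega$, even if some $g_i=1$. So Eq. (11) gives
$$E'=-\langle[\psi]\Pi\rangle,\qquad E(0)=1,\qquad E'(0)=-\sigma.\tag{15}$$

Now take $\chi=\psi$ or $\chi=x$, and $f\in C_c^\infty(0,\infty)$. Integrating the $\mu$-divergence of $f(s)\Pi V_\chi$ over $\Omega$, we obtain
$$\frac d{ds}\langle[\chi]\Pi\rangle=\big\langle\big(q^{-1}\operatorname{div}V_\chi-[\chi\psi]\big)\Pi\big\rangle\tag{16}$$
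as a locally integrable weak derivative.

There are no boundary terms, for the following reason. The measure $\mu$ is finite on each slab $0<s_1\le s\le s_2$. This follows from Eq. (11) away from the point $(-1,1,1)$, where $q$ vanishes, and from Eq. (10) near that point. If $\ell$ is any of $1\pm x_0$, $x_2-1$, $x_1-x_2$, then $\Pi V_\chi\ell=O(\ell)$ on the slab. Smooth cutoffs at $\ell\sim\eta$ therefore have bounded derivatives along $\Pi V_\chi$. Their contribution vanishes as $\eta\to0$ by dominated convergence.

With $\phi=(x^2-1)\chi$ and $\phi_j=\phi(x_j)$, Eq. (10) gives
$$\operatorname{div}V_\chi=\sum_{j=0}^2\phi'(x_j)-2\operatorname{str}(x\chi)+\frac{\phi_1-\phi_2}{x_1-x_2}-2\sum_{j=1,2}\frac{\phi_j-\phi_0}{x_j-x_0}.$$
We insert $\phi=x^3-x$ and $\phi=x-g_i+(g_i^2-1)\rho_i$ in turn, and find
$$\operatorname{div}V_x=q+2s^2,\qquad\operatorname{div}V_{\rho_i}=-q[\rho_i^2]-2(g_i^2-1)(\operatorname{str}\rho_i)^2.\tag{17}$$
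For constant $\chi$ the divergence is zero.

Equations (15)–(17) show that $E''\ge\langle([\psi^2]+\sum_i[\rho_i^2])\Pi\rangle$. The Cauchy–Schwarz inequality gives $E'^2\le E\langle[\psi^2]\Pi\rangle$. Since $x_j\le1+2s$ and $a_i\ge2$, we conclude that
$$(\ln E)''\ge\sum_i\frac1{(a_i+2s)^2},\qquad-(\ln E)'\ge\psi(1+2s)\ge\frac\sigma{1+s}.\tag{18}$$
In particular, $\ln E$ is convex and $E(s)\ge e^{-\sigma s}$. The argument is modeled on Hardy's convexity theorem for means of analytic functions. The slowing of the decay was seen in asymptotic regimes in Refs. [6,7].

The same identities determine $L(s)=\langle h\rangle$. Efetov's formula for the GOE level correlations [12] reads $2\langle s^2/q\rangle=1-b(s)$ in our notation. We have $\langle q\rangle'=2\langle[x]\rangle$, so Eq. (16) with $\Pi=1$ gives $\langle q\rangle''=4-2b$. At $s=0$, $\langle q\rangle=0$ and $\langle q\rangle'=2$. Since $h=q+2s^2+s^4/q$, it follows that
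$$L(s)=\frac{s^2}2\big(9-b(s)\big)+2\int_0^sB(y)\,dy.\tag{19}$$

## III. Recovering the dampers

For $0<s<2$ put $x_j=1+s\xi_j$. The constraint $x_0>-1$ is then automatic, so $\xi$ ranges over the fixed triangle $\xi_0<0<\xi_2<\xi_1$, $\operatorname{str}\xi=1$. By Eq. (10), the probability measure behind $\langle\cdot\rangle$ is
$$\frac{(2+s\operatorname{str}\xi^2)(2+s\xi_0)}{2\sqrt{(2+s\xi_1)(2+s\xi_2)}}\;d\mu_0(\xi),$$
where $\mu_0$ does not depend on $s$. Letting $s\to0$ shows that $\mu_0$ is a probability measure. As $\xi$ is bounded, $E$ is real analytic on $[0,2)$.

Near $s=0$ we have
$$\ln\Pi=-\sigma s+\sum_{k\ge2}\frac{(-s)^k}kP_k\operatorname{str}\xi^k,\qquad P_k=\sum_ia_i^{-k}.$$
For $k\ge2$, the $k$th Taylor coefficient of $E$ is therefore
$$\frac{(-1)^k}k\,c_kP_k+Q_k(\sigma,P_2,\dots,P_{k-1}),\qquad c_k=\int\operatorname{str}\xi^k\,d\mu_0,\tag{20}$$
with a universal polynomial $Q_k$.

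For even $k$ the integrand of $c_k$ has terms of both signs, and we must exclude a cancellation. By Eq. (13), $|\xi_0|\le c$. Since $(\xi_1+\xi_2)/2=1-|\xi_0|$, convexity gives $\operatorname{str}\xi^k\ge(1-c)^k-c^k$. Averaging and letting $s\to0$, we obtain
$$c_k\ge\frac{2k}{(k+1)(k+2)}>0.$$
Thus Eqs. (15) and (20) can be solved successively for $\sigma,P_2,P_3,\dots$

Suppose that two lists of at most $M$ numbers $1/a_i$ have the same $P_2,\dots,P_{M+1}$. Pad both with zeros to length $M$ and sort them. Let $n(z)$ be the difference between the numbers of entries exceeding $z>0$. It is a sum of $M$ signed indicators of intervals, and intervals of opposite sign are disjoint. So $n$ changes sign at most $M-1$ times, and some nonzero polynomial $p$ of degree below $M$ satisfies $pn\ge0$. Equality of the power sums gives $\int_0^\infty z\,p(z)n(z)\,dz=0$, whence $n=0$. The lists coincide, and so do the values of $\epsilon=\sigma-\sum_i1/a_i$.

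Finally, two curves that are proportional on an interval in $(0,2)$ are proportional on $[0,2)$ by analyticity. They are then equal there, since $E(0)=1$. We have proved the following.

**Theorem 1.** *If the decay curves (4) of two structures are proportional on an open subinterval of $(0,2)$, the structures have the same $\epsilon$, the same $M$, and the same $g_i$ up to order. In particular, their moments (3) coincide. Among structures with at most $M$ dampers, the first $M+1$ derivatives of $E$ at $s=0$ already determine these parameters.*

## IV. Relative variance

In this section we assume that $\epsilon>0$ or $M\ge7$. By Eq. (6), $\int s^2E\,ds$ is then finite. Both theories give $\overline T=\int E\,ds$, so only the mean squares need to be compared.

We split the weight $h$ as
$$h=4s^2+h_++h_-,\qquad h_+=\frac{(q-s^2)_+^2}q,\qquad h_-=\frac{(s^2-q)_+^2}q.$$
The part $h_+$ is nondecreasing in $q$, and $h_-$ is nonincreasing.

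By Eq. (5), $h_-$ vanishes unless $y=-x_0$ is positive. In that case $m=\lambda_1\lambda_2=s-y>1$. Hence $s>1$, $2y\le s$, and
$$\frac{(s^2-q)_+}{s^2-\delta^2}=\frac{(2sy-\delta^2)_+}{s^2-\delta^2}\le\frac{2y}s.$$
The image of $d\lambda_1d\lambda_2$ under $m=\lambda_1\lambda_2$ is $\ln m\,dm$. For $F\ge0$ and $s>1$, Eq. (2) therefore gives
$$\langle h_-F(y)\rangle\le\frac2{s^2}\int_0^{\min(1,s-1)}y^2(1-y^2)\ln(s-y)\,F(y)\,dy.\tag{21}$$

### A. The sign of the naive error

We measure the departure from exponential decay by $\Delta(s)=E(s)-E(s/2)^2$. By Eq. (18) and Jensen's inequality,
$$\ln\frac{E(s)}{E(s/2)^2}=\int_0^{s/2}\!\!\int_0^{s/2}(\ln E)''(x+x')\,dx\,dx'\ge\sum_i\frac{s^2}{4(a_i+s)^2}.$$
Consequently
$$\Delta(s)\ge E(s/2)^2\sum_i\frac{s^2}{4(a_i+s)^2}.\tag{22}$$

We first compare $\mathcal N$ with $\int LE$. From Eqs. (9) and (19),
$$\int_0^\infty LE\,ds-\mathcal N=\int_0^\infty ds\,\Big\{4\int_0^{s/2}B(2x)\big[E(s)-E(x)E(s-x)\big]dx-\frac{s^2}2b\,\Delta\Big\}.$$
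The square bracket is concave in $x$, because $\ln E$ is convex. It equals $0$ at $x=0$ and $\Delta$ at $x=s/2$, so it is at least $2x\Delta/s$. Thus
$$\int_0^\infty LE\,ds-\mathcal N\ge\int_0^\infty w\,\Delta\,ds,\qquad w(s)=\frac2s\int_0^szB(z)\,dz-\frac{s^2}2b(s).\tag{23}$$

Next we compare $\int LE$ with $\overline{T^2}$. Applying Eq. (14) to $h_+$ gives
$$\langle h\Pi\rangle\ge LE-\langle h_-(E-\Pi)\rangle.\tag{24}$$
We bound the last term by a multiple of $\Delta$. Where $h_->0$, use the lower bound (6) at time $s$ and the upper bound (6) at time $s/2$:
$$\frac{\Pi}{E(s/2)^2}\ge\prod_i\Big[1-\frac{s(1+y)}{a_i(a_i+s-1-y)}\Big]\ge1-\sum_i\frac{s(1+y)}{a_i(a_i+s-1-y)}.$$
The ratio of a term in this sum to the corresponding term in Eq. (22) is
$$\frac{4(1+y)}s\cdot\frac{a_i+s}{a_i}\cdot\frac{a_i+s}{a_i+s-1-y}.$$
It decreases with $a_i$, so it is largest at $a_i=2$. Therefore
$$E-\Pi\le(1+R)\,\Delta,\qquad R=\frac{2(1+y)(2+s)^2}{s(1+m)}.\tag{25}$$

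Combining Eqs. (23)–(25), we arrive at
$$\overline{T^2}-\mathcal N\ge\int_0^\infty\big[w-\langle h_-(1+R)\rangle\big]\,\Delta\,ds.\tag{26}$$
The square bracket no longer depends on the damping. In the Appendix we show that $w>0$ for all $s>0$, and that
$$w\ge0.32>\tfrac{43}{135}\ge\langle h_-(1+R)\rangle,\qquad\langle h_-\rangle\le\tfrac4{135}\qquad(s>1).\tag{27}$$
Since $h_-=0$ for $s\le1$, the bracket is positive everywhere.

If $M\ge1$, then $\Delta>0$ by Eq. (22), and so $\overline{T^2}>\mathcal N$. If $M=0$, then $\Pi=E=e^{-\epsilon s}$, and $\overline{T^2}=\int LE\,ds=\mathcal N$.

### B. The size of the naive error

We bound $h_+$ by its value at $q=2s+2s^2$ and apply the opposite form of Eq. (14) to $h_-$. This gives
$$\overline{T^2}\le\int_0^\infty\big(U+\langle h_-\rangle\big)E\,ds,\qquad U(s)=\frac92s^2+\frac32s+\frac s{2(1+s)}.\tag{28}$$

We now need a lower bound on $\mathcal N$ that is linear in $E$. By Eq. (18), $E(x)\ge e^{-\sigma x}$, and $(1+s)^\sigma E(s)$ is nonincreasing. Hence
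$$E(x)E(y)\ge E(s)\qquad\text{when }1+s=(1+y)e^x.$$
In the double integral of Eq. (9), change from $y$ to this $s$, so that $dy=e^{-x}ds$. The new domain contains the region $0<x<\frac12\ln(1+s)$. By Eq. (7), the last term of Eq. (9) is thus at least
$$\frac43\int_0^\infty\big[1-(1+s)^{-3/2}\big]E\,ds\ge\int_0^\infty2s(1+s)^{-5/4}E\,ds.$$
The last step is the inequality $\frac13\sinh3\tau\ge\frac12\sinh2\tau$, with $1+s=e^{4\tau}$. Using also $E(s/2)^2\le E(s)$ and $b\le1/(1+s)$, we find
$$\mathcal N\ge\int_0^\infty D\,E\,ds,\qquad D(s)=\frac92s^2-\frac{s^2}{2(1+s)}+\frac{2s}{(1+s)^{5/4}}.\tag{29}$$

With $z=1+s$,
$$\tfrac54D-U=\frac s8\big(9z+z^{-1}+20z^{-5/4}-26\big)\ge\frac s8\big(9z+21z^{-5/4}-26\big).$$
The convex function $9z+21z^{-5/4}$ has its minimum at $z=(35/12)^{4/9}\approx1.609$, where it equals $81z/5>26.06$. For $z\ge2$ it exceeds $26.8$. So $\frac54D-U$ is positive for $s>0$, and for $s>1$ it exceeds $0.1>\langle h_-\rangle$. Equations (28) and (29) now give $\overline{T^2}<\frac54\mathcal N$. We have proved the following.

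**Theorem 2.** *Let $\epsilon\ge0$ and $g_1,\dots,g_M\ge1$, with $\epsilon>0$ or $M\ge7$. The mean square power (3) and the naive formula (8), evaluated on the decay curve (4), satisfy*
$$\mathcal N[E]\le\overline{T^2}<\tfrac54\,\mathcal N[E],$$
*with equality on the left if and only if $M=0$. Equivalently, the relative variances $\mathcal V=\overline{T^2}/\overline T^{\,2}-1$ obey*
$$\mathcal V_{\rm naive}\le\mathcal V<\tfrac54\mathcal V_{\rm naive}+\tfrac14.$$

### C. Comparison with the earlier calculation

The closed formula quoted in Ref. [3] is obtained from Eq. (8) by replacing $b(s)$ with $e^{-s}$ and inserting a fitted curve $(1+2\sigma s/M)^{-M/2}$.

The replacement of $b$ preserves both inequalities of Theorem 2. The upper bound used only Eq. (7), which also holds for $e^{-s}$. For the lower bound, let $f(z)=2S(z)^2+2z^2E(z)^2$. Convexity of $\ln E$ gives $S|E'|\ge E^2$, and hence
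$$f'=-4E\big(S-zE+z^2|E'|\big)\le-4zE^2\le0.$$
Since $\int_0^s(e^{-z}-b)\,dz=B(s)-e^{-s}\ge0$, integration by parts shows that the replacement can only lower Eq. (8).

Within the model, then, the naive prediction can exceed the true variance only if the curve inserted differs from the true one. Table II of Ref. [3] shows excesses of roughly 13–23%. They must come from the fit or from the numerical evaluation of Eq. (3).

The numerical evaluation is at fault in at least one entry. For $M=1$, $g=5$, $\epsilon=1$ we have $e^{-7s/6}\le E\le e^{-s}(1+s/3)^{-1/2}$. The upper bound gives $\overline T<0.883$. Equations (7), (19), (24) and (27), together with $s^2b<0.55$, give
$$\overline{T^2}\ge\int_0^\infty\Big[\tfrac92s^2+2(1-e^{-s})-0.305\Big]e^{-7s/6}ds>6.19.$$
Hence $\mathcal V>6.9$, whereas the preprint version of Ref. [3] lists the exact value as $6.784$.

## V. Conclusions

In the GOE σ-model with finitely many dampers, the decay curve contains all the damping information that enters the variance of the transmitted power. Theorem 1 concerns exact data, and we make no claim that individual dampers can be recovered stably from noisy data.

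For estimating the variance, that inversion can be avoided. With uniform damping present, or with at least seven dampers, the naive formula applied directly to the true curve lies between 80% and 100% of the true mean square, however strong the dampers are. The lower bound in Eq. (1) is attained. We do not claim that the constant 5/4 is optimal.

Taken together, the effects that the naive theory omits, complex mode shapes among them, therefore raise the variance above the value computed from the true decay curve. The overestimate found in Ref. [2] has to be explained by the measurement and fitting procedure, or by physics outside this model.

## Appendix: Elementary estimates

**1. Bounds on the form factor.** On $[0,2]$ we have $b''=(2+s)/(2(1+s)^2)$. The function $\ln b''+s$ is convex, vanishes at $0$, and has negative slope there. So $b-e^{-s}$ is first concave and then convex. It vanishes together with its derivative at $0$, and it is negative at $2$, since $\ln3-1<e^{-2}$. Thus $b\le e^{-s}$ on $[0,2]$, and $B=1-\int_0^sb\ge e^{-s}$ there.

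For $s\ge2$ the series gives $B\ge1/(3s)\ge e^{-s}$ and $b\le1/(3(s^2-1))$. This proves Eq. (7), and also $s^2b<0.55$.

**2. Lower bound on $w$.** On $[0,2]$ the preceding bounds give
$$sw(s)\ge W(s)=2-e^{-s}\big(2+2s+\tfrac12s^3\big).$$
Here $W(0)=0$, and
$$W'=\tfrac s2e^{-s}(s^2-3s+4)>0,\qquad W''=\tfrac12e^{-s}(2-s)(s^2-4s+2).$$
So $w>0$ on $(0,2]$, and $W$ is concave on $[1,2]$. Since $W(1)>0.34$ and $W(2)>0.64$, we get $w\ge0.32$ on $[1,2]$. This bound persists for $s\ge2$, because there
$$(sw)'=2sB-\tfrac12(s^3b)'=\sum_{k\ge1}\frac{s^{2-2k}}{2k+1}\Big(\frac2{2k-1}+k-\frac32\Big)\ge\frac12.$$

**3. The averages containing $h_-$.** Let $1<s\le3/2$. In Eq. (21) we then have $y\le\frac12$, $\ln m\le\frac12-y$ and $R\le(2+s)^2\le49/4$. Therefore
$$\langle h_-\rangle\le2\int_0^{1/2}y^2\big(\tfrac12-y\big)dy=\frac1{96},\qquad\langle h_-(1+R)\rangle\le\frac{53}{384}.$$

Now let $s\ge3/2$, so that $m=s-y\ge\frac12$ for all $y\in[0,1]$. We use
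$$\ln m\le\tfrac12\big(m-\tfrac12\big),\qquad\ln m\le\tfrac16\big(m-\tfrac12\big)(1+m).$$
The first inequality follows from the tangent to $\ln m$ at $m=2$. For the second, the tangent at $m=8/5$ gives $\ln m\le\frac58m-0.529$, and the quadratic minus this line has negative discriminant.

Both right-hand sides are nonnegative, so the integration in Eq. (21) may be extended to $[0,1]$. We obtain
$$\langle h_-\rangle\le\frac2{15s^2}\Big(s-\frac98\Big)\le\frac4{135},$$
$$\langle h_-R\rangle\le\frac{2(2+s)^2}{3s^3}\Big[\frac{13}{60}\Big(s-\frac12\Big)-\frac{59}{420}\Big]\le\frac{13}{90}\,\frac{(2+s)^2(s-1)}{s^3}\le\frac{13}{45}.$$
The last step uses $2s^3-(2+s)^2(s-1)=(s+1)(s-2)^2\ge0$. Since $\frac4{135}+\frac{13}{45}=\frac{43}{135}$, Eq. (27) follows.
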